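\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{James--Stein estimation under an arbitrary norm:\\ minimaxity, sparsity and the Dvoretzky dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate normal mean is estimated under the $q$-th power, $q\ge1$, of an arbitrary norm. If the Dvoretzky dimension $k$ of the norm exceeds a constant depending only on $q$, an explicit estimator of James--Stein form dominates the observation. Along a sequence of norms, minimax estimators can reduce the risk at a point to a vanishing fraction of the minimax risk if and only if $k\to\infty$. For large $k$, exact minimaxity is also compatible with adaptation to sparse means, and with an oracle inequality over linear shrinkage by at most one half, a limit which is sharp. These results assume a known scale. The first one extends to unknown scale, with any number of error degrees of freedom when $q\le2$ and with sufficiently many when $q>2$.
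\end{abstract}

\section{Introduction}
Suppose that $Z\sim N_d(\theta,\sigma^2I_d)$ is observed and that the loss is $\|\delta-\theta\|^q/\sigma^q$, where $q\ge1$ and $\|\cdot\|$ is any norm on $\R^d$. No invariance or smoothness is required of the norm, so a known nonsingular covariance matrix can be absorbed into it. Write $\tn{X}=(E\|X\|^q)^{1/q}$ for a random vector $X$, let $\xi\sim N_d(0,I_d)$, and put
\begin{equation}\label{eq:def}
 M=\tn{\xi},\qquad b=\max_{\|x\|_2=1}\|x\|,\qquad k=\frac{M^2}{b^2},\qquad
 \rho(\theta,\delta)=\frac{\tn{\delta-\theta}}{\sigma M}.
\end{equation}
The estimator $z$ has $\rho\equiv1$ and is minimax. Thus $\delta$ is minimax exactly when $\rho(\theta,\delta)\le1$ for all $\theta$.

For squared Euclidean loss and $d\ge3$, \citet{Stein56} proved that $z$ can be improved, and \citet{JS61} gave the improvement
\[
 \left(1-\frac{(d-2)\sigma^2}{\|z\|_2^2}\right)z,
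\]
whose risk at the origin is $2$ instead of $d$. \citet{ZH05} obtained minimax estimators with zero coordinates by putting an $\ell_p$ norm, for certain $p<2$, in the shrinkage factor. \citet{Mar14} extended this to all $p>0$. In both papers the loss remains quadratic. This suggests two questions. Which norm belongs in the shrinkage factor when the \emph{error} is measured by a non-Euclidean norm? And for which norms is there a large gain to be had?

Outside quadratic loss, the general result is that of \citet{Brown66}: the best invariant estimator is inadmissible for $d\ge3$ under a wide class of losses. His improvements are small perturbations of $z$, and the argument does not determine the size of the possible gain. Explicit minimax estimators are known for losses with special structure, such as polynomials \citep{Berger78} and concave functions of squared error \citep{BS80}. For the loss $(\delta-\theta)'Q(\delta-\theta)$, \citet{Bock75} found that $\operatorname{tr}Q/\lambda_{\max}(Q)$ takes over the role of $d$. \citet{MH22} treat Hadamard spaces, but a normed space is of this kind only if it is a Hilbert space. We know of no earlier quantitative result for general norms.

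In this paper we show that the relevant quantity is the number $k$ in \eqref{eq:def}. Up to factors depending on $q$, it is the Dvoretzky dimension of \citet{Milman71}, and the effective rank of \citet{KL17}. It is of order $d$ for $\ell_p$ with $1\le p\le2$, of order $d^{2/p}$ for fixed $p>2$, of order $\log d$ for $\ell_\infty$, and of order $m$ for the operator norm on $m\times m$ matrices. Throughout, $C$ and $k_0$ denote positive constants that depend on $q$ only, and not on $d$ or the norm.

The norm to be used in the shrinkage factor is
\begin{equation}\label{eq:star}
 \|x\|_\star=\sup_{t>0}\frac{\{\tn{\xi+tx}^2-M^2\}^{1/2}}{t}.
\end{equation}
In Section \ref{sec:known} we prove that
\begin{equation}\label{eq:JS}
 \hat\theta_c=\left(1-c\min\left\{1,\frac{\sigma^2M^2}{\|z\|_\star^2}\right\}\right)z
\end{equation}
dominates $z$ whenever $0<c\le1-Ck^{-1/4}$. With the largest such $c$ it also approaches the Bayes risk as $k\to\infty$, uniformly over all centered spherical normal priors.

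In Section \ref{sec:select} we give a general condition under which selection among affine estimators is minimax. For known $\sigma^2$ and $k\ge k_0$, it yields a minimax estimator with
\begin{equation}\label{eq:introoracle}
 \rho(\theta,\delta)\le\min_{0\le\kappa\le1/2}\rho(\theta,(1-\kappa)z)+Ck^{-1/4}\quad\text{for all }\theta,
\end{equation}
and another minimax estimator with
\begin{equation}\label{eq:introsparse}
 \rho(\theta,\delta)\le C\left\{\frac{s\log(ed/s)+\log k}{k}\right\}^{1/2}
\end{equation}
for every $s$ and every $\theta$ with $s$ nonzero coordinates. Here $s\log(ed/s)=0$ if $s=0$.

Section \ref{sec:lower} contains converses. Every minimax estimator has $\rho\ge e^{-4k}/18$ everywhere. Together with \eqref{eq:introsparse} this shows that, for fixed $q$ and any sequence of norms,
\begin{equation}\label{eq:iff}
 \inf_{\delta\ \mathrm{minimax}}\rho(0,\delta)\to0\quad\Longleftrightarrow\quad k\to\infty.
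\end{equation}
We also show that, over the class of all norms, the power of $k$ in \eqref{eq:introsparse} and the range $[0,1/2]$ in \eqref{eq:introoracle} cannot be improved. Section \ref{sec:unknown} extends the minimaxity of \eqref{eq:JS} to unknown $\sigma^2$. We do not evaluate the constants or claim that the remainders $k^{-1/4}$ are optimal.

\section{Minimaxity under an arbitrary norm: known scale}\label{sec:known}
Dividing the data by $\sigma$ and the norm by $M$ changes neither $k$ nor $\rho$. Unless stated otherwise, we therefore take
\[
 \sigma=M=1,\qquad b=k^{-1/2},\qquad \eta=k^{-1/4},\qquad Z=\theta+\varepsilon.
\]
The vector $\xi$ is independent of $Z$, and $g$ denotes a further independent $N(0,1)$ variable. For a real random variable we write $[X]_r=(E|X|^r)^{1/r}$. Lipschitz constants and operator norms refer to $\|\cdot\|_2$. Gaussian concentration is used in the form of Part 1 of Lemma \ref{lem:app} in the Appendix.

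There is a vector $y$ with $\|y\|_2=b$ such that $\|x\|\ge|y'x|$ for all $x$. Hence $b[g]_q\le1$, so that $\eta\le C$ and $b\le C\eta$.

The first lemma shows that $\|\cdot\|_\star$ restores the Pythagorean bound for bias and noise, and yet gives the noise almost the same size as the original norm does.

\begin{lemma}\label{lem:star}
The function $\|\cdot\|_\star$ is a norm with the following properties.
\begin{enumerate}
\item $\|x\|\le\|x\|_\star\le C\eta\|x\|_2$.
\item $\tn{B\xi+x}^2\le s^2+\|x\|_\star^2$ for every matrix $B$ with $\|B\|_{\op}\le s$.
\item $|E\|\xi\|_\star-1|\le Cb$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f(x)=\tn{\xi+x}$ is convex and even, so $f\ge f(0)=1$. Hence \eqref{eq:star} is well defined, even and positively homogeneous. Its unit ball $\bigcap_{t>0}\{x:f(tx)\le(1+t^2)^{1/2}\}$ is convex. It is therefore a norm once Part 1 is proved.

[Part 1] Letting $t\to\infty$ gives the first inequality. For the second, let $\|u\|_2=1$ and define $a>0$ by $(1+a)^2=1+\pi t^2/2$. Since $f^q$ is convex and even and $E|g|=(2/\pi)^{1/2}$, Jensen's inequality gives
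\[
 f(tu)\le\tn{\xi+(\pi/2)^{1/2}tgu}=\tn{\xi+a(u'\xi)u}\le1+ab[g]_q .
\]
The equality holds because the two centered normal vectors have the same covariance. As $b[g]_q\le1$, we obtain $f(tu)^2-1\le(2a+a^2)b[g]_q=(\pi/2)[g]_q\,\eta^2t^2$.

[Part 2] For $s=0$ this is Part 1. For $s>0$, the vector $s\xi$ is distributed as $B\xi$ plus an independent centered normal vector. Hence $\tn{B\xi+x}\le\tn{s\xi+x}=sf(x/s)$, and \eqref{eq:star} applies with $t=1/s$.

[Part 3] Concentration gives $E\|\xi\|_\star\ge E\|\xi\|\ge1-Cb$. For the upper bound let $L(x)=\|x\|^q$, and for $0<r<1$ put
\[
 T_rL(x)=E\,L\big(rx+\sqrt{1-r^2}\,\xi\big),\qquad G_r=\frac{T_rL-1}{r^2},\qquad H=\sup_{0<r<1}|G_r|.
\]
With $r=t/\sqrt{1+t^2}$ we have $f(tx)^2=(1+t^2)\{T_rL(x)\}^{2/q}$. Since $2/q\le2$,
\[
 \frac{f(tx)^2-1}{t^2}=1+\frac{\{T_rL(x)\}^{2/q}-1}{r^2}
 \le1+\frac{\{1+r^2H(x)\}^2-1}{r^2}\le\{1+H(x)\}^2 .
\]
Thus $\|x\|_\star\le1+H(x)$, and it remains to show that $EH(\xi)\le Cb$.

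The function $L$ is even with mean $1$, so its Hermite expansion is $L=1+\sum_{j\ge2}L_j$, with $L_j$ of degree $j$. We have $T_rL_j=r^jL_j$ and
\[
 \sum_{j\ge2}jEL_j(\xi)^2=E\|\nabla L(\xi)\|_2^2\le q^2b^2E\|\xi\|^{2q-2}\le Cb^2 .
\]
For almost every $x$, the power series $\sum_{j\ge2}r^{j-2}L_j(x)$ converges on $[0,1)$ and equals $G_r(x)$ for $0<r<1$. Hence $H\le|L_2|+\{\int_0^1(\partial_rG_r)^2dr\}^{1/2}$. By orthogonality,
\[
 E\int_0^1\{\partial_rG_r(\xi)\}^2dr=\sum_{j\ge3}\frac{(j-2)^2}{2j-5}EL_j(\xi)^2\le\sum_{j\ge3}jEL_j(\xi)^2\le Cb^2,
\]
which completes the proof.
\end{proof}

The next lemma allows an incorrect value $v$ of the variance, as will be needed in Section \ref{sec:unknown}.

\begin{lemma}\label{lem:risk}
Let $0<c\le1$, $v>0$ and $\delta^v(z)=(1-c\min\{1,v/\|z\|_\star^2\})z$. Put $\mu=\max(1,E\|Z\|_\star)$ and $u=\min(v,\mu^2)$. Then
\begin{equation}\label{eq:risk}
 \rho(\theta,\delta^v)\le\left\{1-\frac{2cu(1-cu)}{\mu^2}\right\}^{1/2}+\frac{Cc(1+v)\eta}{\mu^2}.
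\end{equation}
\end{lemma}

\begin{proof}
Let $Y=\|Z\|_\star$, $\kappa=c\min(1,v/Y^2)$ and $\bar\kappa=cu/\mu^2$. Then
\[
 \delta^v(Z)-\theta=\{(1-\bar\kappa)\varepsilon-\bar\kappa\theta\}-(\kappa-\bar\kappa)Z .
\]
Jensen's inequality gives $\|\theta\|_\star\le\mu$. By Part 2 of Lemma \ref{lem:star},
\[
 \tn{(1-\bar\kappa)\varepsilon-\bar\kappa\theta}^2\le(1-\bar\kappa)^2+\bar\kappa^2\mu^2\le1-2\bar\kappa+2\bar\kappa^2\mu^2,
\]
which accounts for the first term of \eqref{eq:risk}.

Next, $Y$ is a $C\eta$-Lipschitz function of $\varepsilon$, and $EY\ge E\|\theta+\varepsilon\|\ge E\|\varepsilon\|\ge1-Cb$. So $D=|Y-\mu|$ satisfies $[D]_{2q}\le C\eta$. By $\|Z\|\le Y$ and Part 2 of Lemma \ref{lem:app},
\[
 \|(\kappa-\bar\kappa)Z\|\le c\,(3vD+4\sqrt v\,D^2)/\mu^2 .
\]
Minkowski's inequality now gives \eqref{eq:risk}.
\end{proof}

We state the first theorem for general $\sigma$ and $M$. Its second part is the counterpart of the empirical Bayes property found by \citet{EM73} for quadratic loss.

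\begin{thm}\label{thm:JS}
There is a constant $C$, depending only on $q$, such that the following holds for every norm and every $0<c\le1-Ck^{-1/4}$.
\begin{enumerate}
\item The estimator $\hat\theta_c$ in \eqref{eq:JS} is minimax, and for all $\theta$
\[
 \rho(\theta,\hat\theta_c)\le1-\frac{c(1-c)}{2\{2+\|\theta\|_\star/(\sigma M)\}^2}.
\]
\item For every $\tau\ge0$ and the prior $\pi_\tau=N_d(0,\sigma^2\tau^2I_d)$,
\[
 \left\{\int\rho(\theta,\hat\theta_c)^q\,\pi_\tau(d\theta)\right\}^{1/q}\le\frac{\tau}{\sqrt{1+\tau^2}}+(1-c)+Ck^{-1/4}.
\]
The minimum of the left side over all estimators is $\tau/\sqrt{1+\tau^2}$.
\end{enumerate}
\end{thm}

\begin{proof}
[Part 1] Take $v=1$ in Lemma \ref{lem:risk}, so that $u=1$, and use $\sqrt{1-2x}\le1-x$. If $1-c$ is a sufficiently large multiple of $\eta$, we get $\rho\le1-c(1-c)/(2\mu^2)$. The hypothesis on $c$ forces $k$ to be large, so Part 3 of Lemma \ref{lem:star} gives $\mu\le2+\|\theta\|_\star$.

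[Part 2] Let $y=\sqrt{1+\tau^2}$. The posterior is normal with mean $(1-y^{-2})Z$ and covariance $(\tau/y)^2I_d$. Since $\tn{\xi+x}$ is smallest at $x=0$, the posterior mean is the Bayes estimator and the minimum is $\tau/y$. Letting $\tau\to\infty$ also confirms that $z$ is minimax.

Marginally, $X=\|Z\|_\star/y$ is distributed as $\|\xi\|_\star$, so $[X-1]_q\le C\eta$ by Lemma \ref{lem:star}. Let $h(x)=\min(x,1/x)$. This function takes values in $[0,1]$ and is $1$-Lipschitz in $\log x$. Considering $X\ge1/2$ and $X<1/2$ separately, we find $|h(yX)-h(y)|\le2|X-1|$. Therefore
\[
 \|\hat\theta_c-(1-y^{-2})Z\|\le|c\,h(yX)-Xh(y)|\le1-c+3|X-1|,
\]
and the result follows from Minkowski's inequality.
\end{proof}

\begin{remark}
Let $q=2$. If $\|x\|^2=x'Qx$, then $\|x\|_\star=\|x\|$ and $k$ is Bock's ratio $\operatorname{tr}Q/\lambda_{\max}(Q)$. For $Q=I_d$, the estimator \eqref{eq:JS} is the James--Stein estimator with constant $cd$ outside the ball $\|z\|_2^2\le d\sigma^2$. For $\ell_p$ loss with $2\le p<\infty$, the inequality
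\[
 \|y+x\|_p^2+\|y-x\|_p^2\le2\|y\|_p^2+2(p-1)\|x\|_p^2
\]
\citep[see][]{BCL94} gives $\|x\|_p\le\|x\|_\star\le\sqrt{p-1}\,\|x\|_p$. Up to this factor, the denominator $\|z\|_p^2$ studied by \citet{Mar14} is thus the one that belongs to $\ell_p$ loss.
\end{remark}

\section{Minimaxity with selection and sparsity: known scale}\label{sec:select}
Under quadratic loss, several shrinkage targets can be combined without losing minimaxity \citep{George86,BSG26}, and unbiased risk estimates lead to oracle inequalities \citep[for example,][]{LB06}. Those arguments rest on the risk identity of \citet{Stein81}, which is specific to quadratic loss. Here we obtain results of both kinds for any norm.

We keep $\sigma=M=1$. Consider finitely many affine estimators
\begin{equation}\label{eq:cand}
 \delta_j(z)=z-\psi_j(z),\qquad\psi_j(z)=A_jz+a_j,\qquad\|A_j\|_{\op}\le\tfrac12\qquad(j=1,\dots,J),
\end{equation}
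with weights $w_j>0$ such that $\sum_jw_j\le1$. For $0\le\kappa\le1$ define
\[
 B_{j,\kappa}=\{I_d-\kappa(A_j+A_j')\}^{1/2},\qquad
 \hat r_{j,\kappa}(z)=\tn{\kappa\psi_j(z)+B_{j,\kappa}\xi},\qquad
 r_{j,\kappa}=\rho(\theta,z-\kappa\psi_j).
\]
In $\hat r_{j,\kappa}(z)$ the expectation is over $\xi$ only. The following lemma provides an unbiased estimator of the risk. The device of compensating for the sampling variance inside a normal integral goes back at least to \citet{Kol50}.

\begin{lemma}\label{lem:ure}
The function $\hat r_{j,\kappa}$ is $(\kappa b/2)$-Lipschitz, and $[\hat r_{j,\kappa}(Z)]_q=r_{j,\kappa}$.
\end{lemma}

\begin{proof}
The first claim follows from Minkowski's inequality. For the second, the vectors $\theta-Z+\kappa\psi_j(Z)$ and $\kappa\psi_j(Z)+B_{j,\kappa}\xi$ are both normal with mean $\kappa\psi_j(\theta)$. Their covariances agree, because $(I_d-\kappa A_j)(I_d-\kappa A_j)'=\kappa^2A_jA_j'+B_{j,\kappa}^2$.
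\end{proof}

Selection by estimated risk occasionally goes wrong. To pay for these errors at every $\theta$, we construct a default estimator which is close to $z$ but has a gain that decays only quadratically. Set
\[
 \gamma=C_1k^{-1/4},\qquad\zeta_j=C_2\{k^{-1}\log(k/w_j)\}^{1/2},
\]
and assume $k\ge k_0$ for the rest of the section. The constants $C_1$, $C_2$, $k_0$ depend only on $q$ and are chosen sufficiently large, in that order. In particular $k\ge e$, $\gamma\le1/8$ and $\zeta_j\ge\gamma^2$. Define
\[
 K_j=\{x:\tn{\gamma x+B_{j,\gamma}\xi}\le1-2\gamma^2\},\qquad
 Y_j(z)=\min_{x\in K_j}\|\psi_j(z)-x\|_\star,\qquad W_j=\gamma^{-1}+Y_j .
\]
Thus $Y_j(z)=0$ if and only if $\hat r_{j,\gamma}(z)\le1-2\gamma^2$. The default estimator is
\begin{equation}\label{eq:default}
 \delta_0(z)=z-\frac\gamma2\sum_{j=1}^Jw_j\frac{\psi_j(z)}{W_j(z)^2}.
\end{equation}
Let $\mu_j=EW_j(Z)$. If $K_j$ is empty, we set $Y_j=\mu_j=\infty$, and the corresponding terms vanish.

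\begin{lemma}\label{lem:default}
For all $z$ and $\theta$,
\[
 \|\delta_0(z)-z\|\le\frac{\gamma^2}{2},\qquad\rho(\theta,\delta_0)\le1-\frac{\gamma^2}{4}\sum_j\frac{w_j}{\mu_j^2}.
\]
\end{lemma}

\begin{proof}
Fix $j$ with $K_j$ nonempty, and drop it from the notation. By Jensen's inequality $\|x\|\le\gamma^{-1}$ on $K$. Hence $\|\psi(z)\|\le W(z)$, which gives the first assertion.

Let $0\le\kappa\le\gamma/2$ and $\lambda=\kappa/\gamma$. Write $\psi(z)=x_1+x_2$ with $x_1\in K$ and $\|x_2\|_\star=Y(z)$. Then
\[
 \kappa\psi(z)+B_\kappa\xi=\lambda(\gamma x_1+B_\gamma\xi)+\{\kappa x_2+(B_\kappa-\lambda B_\gamma)\xi\}.
\]
The eigenvalues of the symmetric matrix $B_\kappa-\lambda B_\gamma$ have the form $\sqrt{1-\kappa t}-\lambda\sqrt{1-\gamma t}$ with $|t|\le1$. They are positive. Since $1-x/2-x^2/2\le\sqrt{1-x}\le1-x/2$ for $|x|\le1$, they are at most $s=1-\lambda+\kappa\gamma/2$. Note that $s\ge1/2$. By the definition of $K$ and Part 2 of Lemma \ref{lem:star},
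\begin{equation}\label{eq:key}
 \hat r_\kappa(z)\le\lambda(1-2\gamma^2)+\{s^2+\kappa^2Y(z)^2\}^{1/2}\le1-\tfrac32\gamma\kappa+\kappa^2Y(z)^2 .
\end{equation}

The function $Y$ is $C\eta$-Lipschitz, so $[Y(Z)]_{2q}\le EY(Z)+C\eta\le\mu$. Apply \eqref{eq:key} with the nonrandom value $\bar\kappa=\gamma/(2\mu^2)$. Lemma \ref{lem:ure} gives
\[
 r_{\bar\kappa}\le1-\tfrac32\gamma\bar\kappa+\bar\kappa^2\mu^2=1-\gamma\bar\kappa .
\]
Let $D=|W(Z)-\mu|$. Since $W\ge1$ and $\|\psi\|\le W$, Part 2 of Lemma \ref{lem:app} with $v=1$ gives
\[
 \tn{\{\gamma/(2W(Z)^2)-\bar\kappa\}\psi(Z)}\le\bar\kappa\,[3D+4D^2]_q\le C\eta\bar\kappa\le\gamma\bar\kappa/2,
\]
where the last step fixes $C_1$. Hence $z-\gamma\psi/(2W^2)$ has $\rho\le1-\gamma^2/(4\mu^2)$. Finally, $\delta_0$ is a convex combination of these estimators and $z$, and $\rho$ is convex in the estimator.
\end{proof}

The next theorem says that the default may be replaced, by an arbitrary rule, with any value whose estimated loss is small enough.

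\begin{thm}\label{thm:select}
Let $k\ge k_0$ and let $\delta$ be a possibly randomized estimator. Suppose that for each $z$, either $\delta(z)=\delta_0(z)$, or there is an index $j\ge1$ such that
\begin{equation}\label{eq:cert}
 Y_j(z)=0\qquad\text{and}\qquad\big[\,\|\delta(z)-\delta_j(z)\|+\hat r_{j,1}(z)\,\big]_q\le1-\zeta_j,
\end{equation}
where the moment is over the randomization, if any. Then $\delta$ is minimax, and
\[
 \rho(\theta,\delta)\le1-\frac{\gamma^2}{8}\sum_j\frac{w_j}{\mu_j^2}.
\]
\end{thm}

\begin{proof}
Put
\[
 \Delta_j=\big|\|\delta_j(Z)-\theta\|-\hat r_{j,1}(Z)\big|+\big|\|\varepsilon\|-1\big|.
\]
The variables $\|\delta_j(Z)-\theta\|$, $\hat r_{j,1}(Z)$ and $\|\varepsilon\|$ are $2b$-Lipschitz functions of $\varepsilon$. The first two have the same $q$-th moment by Lemma \ref{lem:ure}, and $[\|\varepsilon\|]_q=1$. Hence $P(\Delta_j>t)\le6\exp(-kt^2/C)$. Integrating this tail and taking $C_2$ large, we get
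\begin{equation}\label{eq:tail}
 [(\Delta_j-\zeta_j/2)_+]_{2q}\le Cb\exp(-k\zeta_j^2/C)\le w_j/k^2 .
\end{equation}

Let $\ell(z)=[\|\delta(z)-\theta\|]_q$, with the moment again over the randomization. If \eqref{eq:cert} holds at $Z$, then
\[
 \ell(Z)\le\|\varepsilon\|-\zeta_j+\Delta_j\le\|\delta_0(Z)-\theta\|+\Delta_j-\zeta_j/2,
\]
because $\|\delta_0(Z)-Z\|\le\gamma^2/2\le\zeta_j/2$. So in all cases
\[
 \ell(Z)\le\|\delta_0(Z)-\theta\|+\sum_j1\{Y_j(Z)=0\}(\Delta_j-\zeta_j/2)_+ .
\]
For nonempty $K_j$, concentration of $Y_j$ and the bound $\gamma\mu_j\le1+EY_j(Z)$ give
\[
 P(Y_j(Z)=0)^{1/(2q)}\le2\exp\big(-\{EY_j(Z)\}^2/C\big)\le C/(\gamma\mu_j)^2 .
\]
By the Minkowski and Cauchy--Schwarz inequalities and \eqref{eq:tail},
\[
 \rho(\theta,\delta)\le\rho(\theta,\delta_0)+\frac{C}{\gamma^2k^2}\sum_j\frac{w_j}{\mu_j^2}.
\]
Since $\gamma^4k^2=C_1^4k$, the factor before the sum is at most $\gamma^2/8$ for $k\ge k_0$. Lemma \ref{lem:default} completes the proof.
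\end{proof}

Call $j$ \emph{eligible} at $z$ if $Y_j(z)=0$ and $\hat r_{j,1}(z)+\zeta_j\le1$. Let $\hat\delta(z)=\delta_j(z)$ for the first eligible $j$ that minimizes $\hat r_{j,1}(z)+\zeta_j$ among eligible indices. If no index is eligible, let $\hat\delta(z)=\delta_0(z)$.

\begin{thm}\label{thm:oracle}
Let $k\ge k_0$. For any family \eqref{eq:cand}, the estimator $\hat\delta$ is minimax, and for all $\theta$
\[
 \rho(\theta,\hat\delta)\le\min_{1\le j\le J}\{\rho(\theta,\delta_j)+\zeta_j\}+Ck^{-1/4}.
\]
For $J=\lceil k\rceil$, $w_j=1/J$ and $\psi_j(z)=jz/(2J)$, it satisfies \eqref{eq:introoracle}.
\end{thm}

\begin{proof}
Minimaxity follows from Theorem \ref{thm:select}. Fix $j$, and put
\[
 \Delta=\big|\|\varepsilon\|-1\big|+\sum_i(\Delta_i-\zeta_i)_+,\qquad D_\kappa=|\hat r_{j,\kappa}(Z)-r_{j,\kappa}|/\kappa .
\]
By \eqref{eq:tail} and Lemma \ref{lem:ure}, $[\Delta]_q$, $[D_1]_q$ and $[D_\gamma]_q$ are at most $Cb$.

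If $j$ is eligible, then $\|\hat\delta-\theta\|\le\hat r_{j,1}(Z)+\zeta_j+\Delta$. If it is not, we still have $\|\hat\delta-\theta\|\le1+\gamma^2+\Delta$, and one of the two eligibility conditions fails. Failure of the second gives $1<r_{j,1}+\zeta_j+D_1$. Failure of the first, together with the convexity of $r_{j,\kappa}$ in $\kappa$, gives
\[
 1-2\gamma^2<\hat r_{j,\gamma}(Z)\le1-\gamma+\gamma r_{j,1}+\gamma D_\gamma,
\]
that is, $1<r_{j,1}+2\gamma+D_\gamma$. In every case
\[
 \|\hat\delta-\theta\|\le r_{j,1}+\zeta_j+3\gamma+\Delta+D_1+D_\gamma,
\]
which proves the inequality.

For the last claim let $r(\kappa)=\rho(\theta,(1-\kappa)z)$. This function is convex, with $r(0)=1$ and $r(\kappa)\ge1-\kappa$. For $0\le\kappa'<\kappa\le1/2$ it follows that
\[
 r(\kappa')\le r(\kappa)+(1-\kappa'/\kappa)\{1-r(\kappa)\}\le r(\kappa)+\kappa-\kappa'.
\]
So rounding $\kappa$ down to a multiple of $1/(2J)$ costs at most $1/k$. The value $\kappa'=0$ is covered by minimaxity, and $\zeta_j\le Ck^{-1/4}$.
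\end{proof}

We turn to sparsity. Let $F_1,\dots,F_J$ be linear subspaces of $\R^d$, with Euclidean projections $P_j$ and weights $w_j$ as above. Put $m_j^2=\dim F_j+\log(k/w_j)$. Let $\hat\imath$ minimize $\|z-P_iz\|_2^2+37m_i^2$, a penalized least squares criterion of the type studied by \citet{BM01}.

\begin{thm}\label{thm:sparse}
Let $k\ge k_0$.
\begin{enumerate}
\item There is a nonrandomized minimax estimator with $\rho(\theta,\delta)\le Cm_j/\sqrt k$ for every $j$ and every $\theta\in F_j$.
\item There is a randomized minimax estimator with $P_\theta(\delta\ne P_{\hat\imath}Z)\le Cm_j/\sqrt k$ for every $j$ and every $\theta\in F_j$.
\end{enumerate}
\end{thm}

\begin{proof}
Use the family $\psi_j(z)=(z-P_jz)/2$, for which
\[
 B_{j,\kappa}=\sqrt{1-\kappa}\,I_d+(1-\sqrt{1-\kappa})P_j .
\]
Put $\omega_j=\tn{P_j\xi}$, so that $\omega_j+\zeta_j\le Cbm_j$. Write $i=\hat\imath$ and $y=z-P_iz$. Let $u$ be the smallest nonnegative number with $(1-u)\|y\|+\omega_i+\zeta_i\le1$, and let $u=\infty$ if there is none. Call $z$ \emph{regular} if $Y_i(z)=0$ and $u\le1/(2q)$. Both estimators equal $\delta_0(z)$ when $z$ is not regular.

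[Part 1] At regular $z$ set $\delta(z)=P_iz+uy$. Then $\|\delta(z)-\delta_i(z)\|=(1/2-u)\|y\|$ and $\hat r_{i,1}(z)\le\|y\|/2+\omega_i$. So \eqref{eq:cert} holds and $\delta$ is minimax.

Let $\theta\in F_j$ and $h=P_iZ-\theta$, so that $y=\varepsilon-h$. Let $Q_l$ be the projection on the span of $F_l$ and $\theta$, and put $X=\max_l(\|Q_l\varepsilon\|_2-3m_l)_+$. Since $E\|Q_l\varepsilon\|_2\le m_l$, we have
\[
 P(X>t)\le2\sum_le^{-(2m_l+t)^2/2}\le2e^{-t^2/2}.
\]
The definition of $i$ gives $\|\varepsilon-h\|_2^2+37m_i^2\le\|\varepsilon\|_2^2+37m_j^2$. Moreover
\[
 2\varepsilon'h\le\tfrac12\|h\|_2^2+2\|Q_i\varepsilon\|_2^2\le\tfrac12\|h\|_2^2+36m_i^2+4X^2 .
\]
Combining the two inequalities,
\begin{equation}\label{eq:BM}
 \tfrac12\|h\|_2^2+m_i^2\le37m_j^2+4X^2 .
\end{equation}

The function $G(x)=\tn{\gamma x/2+\sqrt{1-\gamma}\,\xi}$ is $(\gamma b/2)$-Lipschitz, and $[G(\varepsilon)]_q=1-\gamma/2$. By concentration and \eqref{eq:BM}, the variable
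\[
 T=\|h\|+\omega_i+\zeta_i+\big|\|\varepsilon\|-1\big|+\gamma^{-1}|G(\varepsilon)-1+\gamma/2|
\]
satisfies $[T]_q\le Cbm_j$. Whenever $u$ is finite, $u\|y\|=(\|y\|+\omega_i+\zeta_i-1)_+\le T$.

Suppose that $T\le1/(4q)$. Then $\|y\|\ge1/2$, so $u\le2T\le1/(2q)$. Also
\[
 \hat r_{i,\gamma}(Z)\le G(\varepsilon)+\gamma\|h\|/2+\gamma\omega_i\le1-\gamma/2+\gamma T\le1-2\gamma^2 .
\]
Hence $Z$ is regular. Now $\|\delta-\theta\|\le\|h\|+u\|y\|\le2T$ at regular $Z$. At any other $Z$ we have $T>1/(4q)$, and so $\|\delta-\theta\|\le\|\varepsilon\|+1\le(8q+1)T$. Part 1 follows.

[Part 2] At regular $z$, take $\delta_i(z)$ with probability $2qu$ and $P_iz$ otherwise. The moment in \eqref{eq:cert} is at most
\[
 \omega_i+\|y\|\{1-2qu(1-2^{-q})\}^{1/q}\le\omega_i+\|y\|(1-qu)^{1/q}\le\omega_i+(1-u)\|y\|\le1-\zeta_i,
\]
so this estimator is minimax. By the proof of Part 1 and Markov's inequality,
\[
 P_\theta(\delta\ne P_iZ)\le P(T>1/(4q))+4qET\le8qET\le Cbm_j.\qedhere
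\]
\end{proof}

\begin{remark}
Take all coordinate subspaces, with weight $2^{-s-1}/\binom ds$ for each subspace of dimension $s$. Part 1 then gives \eqref{eq:introsparse}. Under squared Euclidean loss this is the usual sparse risk bound $C\{s\log(ed/s)+\log d\}$. The estimator of Part 1 need not have exact zeros. When $k\to\infty$ and $s\log(ed/s)=o(k)$, the estimator of Part 2 coincides with a sparse least squares fit with probability tending to one. By \eqref{eq:BM}, that fit has at most $C\{s\log(ed/s)+\log k\}$ nonzero coordinates on average.
\end{remark}

\section{Limits of the improvement}\label{sec:lower}
The following bounds concern known $\sigma^2$ and allow randomized estimators. The first is proved by a constrained risk argument in the manner of \citet{BL96}.

\begin{thm}\label{thm:lower}
Let $q\ge1$.
\begin{enumerate}
\item For every norm, every minimax $\delta$ and every $\theta$, we have $\rho(\theta,\delta)\ge e^{-4k}/18$.
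\item For every $a>1/2$ there are norms with arbitrarily large $k$ for which every minimax $\delta$ has $\rho(0,\delta)\ge k^{-a}$.
\item For the $\ell_\infty$ norm and any $\kappa_1\in(1/2,1]$,
\[
 \liminf_{d\to\infty}\ \inf_\delta\ \sup_\theta\Big\{\rho(\theta,\delta)-\min_{0\le\kappa\le\kappa_1}\rho(\theta,(1-\kappa)z)\Big\}\ge\frac{2\kappa_1-1}{4},
\]
where the infimum is over all estimators.
\end{enumerate}
\end{thm}

\begin{proof}
[Part 1] Choose $h$ with $\|h\|=2$ and $\|h\|_2^2=4k$, and let $A=\{\|\delta-\theta\|\ge1/2\}$. Minimaxity at $\theta+h$ and Markov's inequality give
\[
 P_{\theta+h}(A)\ge P_{\theta+h}(\|\delta-\theta-h\|\le3/2)\ge1/3 .
\]
The likelihood ratio $dP_{\theta+h}/dP_\theta$ has second moment $e^{4k}$ under $P_\theta$. By the Cauchy--Schwarz inequality $P_\theta(A)\ge e^{-4k}/9$, and $\rho(\theta,\delta)\ge P_\theta(A)/2$.

In Parts 2 and 3 we do not normalize $M$. We write $\lambda_m=\sqrt{2\log m}$, and use the fact that the maximum of $m$ independent copies of $|g|$, divided by $\lambda_m$, tends to $1$ in $L^q$.

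[Part 2] Fix $0<\beta<1$. On $\R\times\R^m$ take
\[
 \|(x_0,x)\|=\beta|x_0|+\|x\|_\infty/\lambda_m .
\]
As $m\to\infty$, $b$ tends to $\beta$ and $M$ tends to a limit in $[1,1+\beta[g]_q]$. Let $t=[g]_q+2$ and $\theta_i=(t,(1-\beta)\lambda_me_i)$ for $i=1,\dots,m$. These points have norm $R=1+\beta[g]_q+\beta\le C$.

The statistic $N=\min(\|\delta\|,R)$ satisfies $N\ge R-\|\delta-\theta_i\|$. So minimaxity gives $E_{\theta_i}N\ge R-M\ge\beta-o(1)$. Average over $i$ and apply Part 3 of Lemma \ref{lem:app}. For all sufficiently large $m$, not depending on $\delta$, we get $E_{(t,0)}N\ge\beta/2$, as well as $M\le C$ and $k\ge1/(2\beta^2)$.

Every moment of $dP_{(t,0)}/dP_0$ under $P_0$ is finite and free of $m$ and $\beta$. For $1<p<2a$, H\"older's inequality and $N\le R$ therefore give $\beta\le C_{p,q}(E_0\|\delta\|)^{1/p}$. Thus $\rho(0,\delta)$ is at least a positive multiple of $\beta^p$, which exceeds $k^{-a}$ when $\beta$ is small.

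[Part 3] Fix $0<a<1$, and let $\theta_i=a\lambda_de_i$ and $N=\min(\|\delta\|_\infty,a\lambda_d)$. We have $N+\|\delta-\theta_i\|_\infty\ge a\lambda_d$. Averaging over $i$ and using Part 3 of Lemma \ref{lem:app}, we obtain, uniformly in $\delta$,
\[
 \rho(0,\delta)+\max_i\rho(\theta_i,\delta)\ge a-o(1).
\]
On the other hand $\rho(0,(1-\kappa_1)z)=1-\kappa_1$. Also $\rho(\theta_i,z/2)\le1/2+o(1)$, because $\|\varepsilon-\theta_i\|_\infty\le\max(\|\varepsilon\|_\infty,a\lambda_d+|\varepsilon_i|)$. The supremum in the statement is thus at least $(a+\kappa_1-3/2)/2-o(1)$. Let $a\uparrow1$.
\end{proof}

\begin{remark}
Theorem \ref{thm:sparse} with the single subspace $\{0\}$, and Part 1 above, give for $k\ge k_0$
\[
 \frac{e^{-4k}}{18}\le\inf_{\delta\ \mathrm{minimax}}\rho(0,\delta)\le C\left(\frac{\log k}{k}\right)^{1/2}.
\]
The lower bound holds for all $k$, so \eqref{eq:iff} follows. Both types of behavior occur. Under squared Euclidean loss, the positive-part James--Stein estimator with constant $2(d-2)$ is minimax and has exponentially small risk at the origin. Part 2 shows that for other norms the exponent $1/2$ is the best possible.
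\end{remark}

\section{Minimaxity under an arbitrary norm: unknown scale}\label{sec:unknown}
Now let $\sigma^2$ be unknown, and let $S\sim\sigma^2\chi_n^2$ be independent of $Z$. With $\hat\sigma^2=S/(n+2)$, define
\[
 \tilde\theta_c=\left(1-c\min\left\{1,\frac{\hat\sigma^2M^2}{\|z\|_\star^2}\right\}\right)z .
\]
Neither $M$ nor $\|\cdot\|_\star$ depends on $\sigma$.

\begin{thm}\label{thm:unknown}
There is a constant $C$, depending only on $q$, with the following property. Suppose that either
\begin{enumerate}
\item $1\le q\le2$, $n\ge1$ and $0<c\le1-Ck^{-1/4}$, or
\item $q>2$ and $0<c\le1-C(k^{-1/4}+n^{-1/2})$.
\end{enumerate}
Then $\rho(\theta,\tilde\theta_c)<1$ for all $\theta$ and $\sigma$, so $\tilde\theta_c$ is minimax. Moreover
$|\rho(\theta,\tilde\theta_c)-\rho(\theta,\hat\theta_c)|\le Cn^{-1/2}$.
\end{thm}

\begin{proof}
By scale equivariance we may take $\sigma=M=1$. Let $\mu$ be as in Lemma \ref{lem:risk}, and put $V=\hat\sigma^2$ and $U=\min(V,\mu^2)$. We have $EV=EV^2=n/(n+2)$ and $[V-1]_{2q}\le Cn^{-1/2}$. Applying Lemma \ref{lem:risk} conditionally on $V$ gives
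\begin{equation}\label{eq:unk}
 \rho(\theta,\tilde\theta_c)\le\Big[\big\{1-2cU(1-cU)/\mu^2\big\}^{1/2}\Big]_q+Cc\eta/\mu^2 .
\end{equation}

[Case 1] The function $x(1-x)$ decreases for $x\ge1$, and $\mu\ge1$. Hence $E\{U(1-U)\}\ge E\{V(1-V)\}=0$, that is, $EU^2\le EU$. Also
\[
 EU\ge E\min(V,1)\ge E(V-V^2/4)\ge1/4 .
\]
Since $[\,\cdot\,]_q\le[\,\cdot\,]_2$, the first term of \eqref{eq:unk} is at most
\[
 \{1-2c(1-c)EU/\mu^2\}^{1/2}\le1-\frac{c(1-c)}{4\mu^2}.
\]

[Case 2] We have
\[
 |U(1-cU)-(1-c)|=|U-1|\,|1-c(U+1)|\le|V-1|(2+V).
\]
By $\sqrt{1-2x}\le1-x$, the first term of \eqref{eq:unk} is at most $1-c(1-c-Cn^{-1/2})/\mu^2$.

In both cases the condition on $c$ makes the right side of \eqref{eq:unk} smaller than $1$. Finally, $t\mapsto\min(y,t^2/y)$ is $2$-Lipschitz on $[0,\infty)$ for each $y>0$. Taking $y=\|Z\|_\star$ gives $\|\tilde\theta_c-\hat\theta_c\|\le2|\sqrt V-1|\le2|V-1|$, which proves the last claim.
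\end{proof}

\appendix
\section{Auxiliary inequalities}
\begin{lemma}\label{lem:app}
\begin{enumerate}
\item Let $X\ge0$ be an $\ell$-Lipschitz function of a standard normal vector. Then, for $t>0$,
\[
 P(|X-EX|\ge t)\le2e^{-t^2/(2\ell^2)}.
\]
Consequently $[X-EX]_{2q}\le C\ell$, $0\le[X]_q-EX\le C\ell$, and $P(|X-[X]_q|\ge t)\le2e^{-t^2/(C\ell^2)}$.
\item For $y,\mu,v>0$,
\[
 y\left|\min\Big(1,\frac v{y^2}\Big)-\min\Big(1,\frac v{\mu^2}\Big)\right|\le\frac{3v|y-\mu|+4\sqrt v\,(y-\mu)^2}{\mu^2}.
\]
\item Let $0<a<1$ be fixed and $t=a\sqrt{2\log m}$. The total variation distance between $m^{-1}\sum_{i=1}^mN_m(te_i,I_m)$ and $N_m(0,I_m)$ tends to $0$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
[Part 1] The first inequality is the Gaussian concentration inequality \citep[see][]{Ledoux01}. Integrating it gives the bound on $[X-EX]_{2q}$, and Minkowski's inequality then bounds $[X]_q-EX$. The last inequality follows by shifting the center and enlarging $C$.

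[Part 2] If $y\ge\mu/2$, the left side is at most $v|y-\mu|(y+\mu)/(y\mu^2)\le3v|y-\mu|/\mu^2$. If $y<\mu/2$, it is at most $\min(y,v/y)\le\sqrt v$, while $4(y-\mu)^2/\mu^2\ge1$.

[Part 3] This is a standard fact in signal detection. The likelihood ratio is the average of the independent variables $\Lambda_i=\exp(t\xi_i-t^2/2)$, each of mean $1$. For independent centered $X_i$ and $1\le p\le2$, \citet{vBE65} showed that $E|\sum_iX_i|^p\le2\sum_iE|X_i|^p$. Hence, for $1<p<\min(2,a^{-2})$,
\[
 E\Big|\frac1m\sum_{i=1}^m\Lambda_i-1\Big|^p\le8m^{1-p}E\Lambda_1^p=8m^{(p-1)(pa^2-1)}\to0.\qedhere
\]
\end{proof}

\end{document}
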